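# Markovian Persuasion under Worst-Case Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committed sender repeatedly advises a myopic receiver about a variable that takes finitely many values and changes over time. The receiver learns only from the sender and remembers all she has heard. Lehrer and Shaiderman characterized when a patient sender attains the static concavification value. We determine how much he can secure whatever the dynamics are. Fix the stationary distribution of the variable, and let it be a function of a commonly known ergodic Markov chain of arbitrary finite size. The infimum of the long-run value over all such chains equals the best payoff from hiding the true history in a lineup of independently simulated histories. This infimum is approached even by chains under which the variable is exactly i.i.d. over windows of any prescribed length. With two values and a nonnegative, nondecreasing payoff, the sender always keeps half of the static value, and this constant is sharp. With three values there is no positive constant, even for a receiver with two actions.

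## 1. Introduction

In the persuasion model of Kamenica and Gentzkow [7], a sender chooses what a receiver will learn before she acts. If his payoff is a function $u$ of her belief and the prior is $\pi$, he obtains $(\mathrm{Cav}\,u)(\pi)$, where $\mathrm{Cav}\,u$ is the least concave function above $u$. When the two meet repeatedly and the state is correlated over time, the sender faces a new constraint. Each message also informs the receiver about the future, and he cannot make her forget it.

Lehrer and Shaiderman [9] study this problem when the state follows an irreducible and aperiodic Markov chain. They show that the long-run value is at most the static value at the stationary distribution, and they characterize equality. Equality holds for every $u$ exactly when the chain is a *homothety*: in each period the state is kept with a fixed probability and is otherwise redrawn. They ask how the gap can be quantified when equality fails.

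We determine the range of this gap over all dynamics. Call the payoff-relevant part of the state the *fundamental*. We fix its stationary distribution $\pi$ and let the finite chain that drives it be arbitrary.

The answer comes from a simple policy. The sender simulates independent copies of the fundamental, which we call decoys. He inserts the true process among them at a secret random position, and in each period he reports the whole lineup. The decoys have the same law as the truth, so the receiver never learns anything about the position. Her belief therefore has the same distribution in every period, and this distribution does not depend on the dynamics. Optimizing over the law of the position gives a number $(\mathrm{Dec}\,u)(\pi)$, the *decoy value*.

Our main theorem says that no policy guarantees more:

$$\inf_{\text{dynamics}} v_\infty=(\mathrm{Dec}\,u)(\pi),$$

where $v_\infty$ is the long-run value. For continuous $u$, every number in $\big((\mathrm{Dec}\,u)(\pi),(\mathrm{Cav}\,u)(\pi)\big]$ is the value of some chain. Both statements remain true if the fundamental must have exactly the law of a given homothety over windows of a given length. Thus statistics of the fundamental over a bounded window cannot separate the sender's best case from dynamics arbitrarily close to his worst.

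The theorem has several consequences. It identifies the distributions of posteriors that can be sustained under all dynamics, and the payoffs for which dynamics never cause a loss. In the prosecutor example of [7], where static persuasion raises the conviction rate from 30% to 60%, the guarantee is exactly 51%. For quadratic payoffs, the guarantee is the better of silence and full disclosure. The same operator gives the worst-case value of Renault's Markov chain games [15].

The chains that approach the infimum have payoff-irrelevant states, whose number is not bounded in advance. The lower bound holds for every chain. We do not claim that it is tight among reversible chains, or among chains in which the fundamental is the entire state.

Besides [9], the nearest works are those of Ely [4], Renault, Solan and Vieille [17], and Ashkenazi-Golan et al. [1], who find optimal policies for particular chains and payoffs. Later work treats exogenous revelations of the state [10] and the dependence of the value on the discount factor [19]. These papers fix the transition law. To our knowledge, the worst case over transition laws has not been identified before.

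Several ingredients come from elsewhere. Dughmi and Xu [3] place the true state among independent samples in an algorithm for static persuasion. Fictitious state sequences with the correct law appear in dynamic cheap talk [16]. The beliefs induced by lineups are the random averages associated with Kingman's paintbox [8, 14]. Our upper bound uses Maurey's sampling argument [13] and the entropy bound on the variation of a martingale (see [12]). It is close in spirit to Rudolph's transformations with minimal self-joinings [18].

Section 2 sets up the model, and Section 3 states the main theorem. Section 4 treats the size of the loss and Markov chain games. Section 5 gives two counterparts of the homothety theorem of [9]. All proofs are in Section 6.

## 2. The Model

Let $K=\{1,\dots,k\}$ with $k\ge2$, and fix $\pi\in\Delta(K)$ with full support. We write $\delta_y$ for the point mass at $y$, $\|\cdot\|$ for the $\ell_1$-norm, and $f_*p$ for the image of a distribution $p$ under a map $f$.

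**Definition 1.** An *environment* is a triple $\mathcal E=(\Omega,M,f)$. Here $\Omega$ is a finite set, $M$ is an irreducible and aperiodic transition matrix on $\Omega$ with stationary distribution $\rho$, and $f:\Omega\to K$ satisfies $f_*\rho=\pi$.

The environment is common knowledge. The state $(X_n)_{n\ge1}$ follows $M$ and starts from $\rho$. The fundamental is $Y_n=f(X_n)$.

The sender commits to a strategy. Its signal $s_n$ in period $n$ is a measurable function of $X_1,\dots,X_n$ and of a private random variable independent of the chain. Signals may take values in any standard Borel space. The receiver observes only the signals, so her belief about the fundamental is

$$q_n=\mathbb P(Y_n\in\cdot\mid s_1,\dots,s_n).$$

The sender's stage payoff is $u(q_n)$. Throughout, $u:\Delta(K)\to\mathbb R$ is bounded and upper semicontinuous. This includes the case of a myopic receiver who has finitely many actions and breaks ties in the sender's favor. For $\lambda\in[0,1)$ set

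$$v_\lambda(\mathcal E)=\sup\ \mathbb E\Big[(1-\lambda)\sum_{n\ge1}\lambda^{n-1}u(q_n)\Big],\qquad v_\infty(\mathcal E)=\limsup_{\lambda\to1}v_\lambda(\mathcal E),$$

where the supremum is over strategies. Since $\mathbb Eq_n=\pi$, Jensen's inequality gives $v_\lambda(\mathcal E)\le(\mathrm{Cav}\,u)(\pi)$.

For continuous $u$ this is the model of [9] on the state space $\Omega$, with payoff $U(p)=u(f_*p)$. The larger signal space does not change the value in that case (see the proof of Lemma 4). By Theorem 1 of [9], the discounted values then converge to $v_\infty(\mathcal E)$ from every initial distribution.

**Example 1.** We use the numbers of the prosecutor example in [7]. A firm is in violation in 30% of periods. A regulator imposes a sanction whenever she assigns probability at least $1/2$ to a current violation. An inspector observes the firm and wishes to maximize the frequency of sanctions. Silence gives him $0$, full disclosure gives $0.3$, and the static optimum is $0.6$.

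## 3. The Main Theorem

### 3.1. Lineups

Let

$$W=\Big\{w=(w_1,w_2,\dots):\ w_1\ge w_2\ge\dots\ge0,\ \sum_{i\ge1}w_i\le1\Big\},\qquad w_0=1-\sum_{i\ge1}w_i .$$

**Definition 2.** The *lineup strategy* with weights $w\in W$ is as follows. The sender privately draws $J\in\{0,1,2,\dots\}$ with $\mathbb P(J=i)=w_i$, and copies $\tilde Y^1,\tilde Y^2,\dots$ of the process $Y$. These draws are independent of each other and of the state process. For $i\ge1$ he puts $L^i=Y$ if $i=J$, and $L^i=\tilde Y^i$ otherwise. In period $n$ he announces $s_n=(L^i_n)_{i\ge1}$.

When $J=0$, the truth is absent from the lineup. Silence corresponds to $w=(0,0,\dots)$, and full disclosure of the fundamental to $w=(1,0,\dots)$.

Let $Z_1,Z_2,\dots$ be independent with law $\pi$, and define

$$Q_w=w_0\pi+\sum_{i\ge1}w_i\delta_{Z_i},\qquad (\mathrm{Dec}\,u)(\pi)=\max_{w\in W}\mathbb E\,u(Q_w).\tag{1}$$

The maximum is attained by Lemma 1 below.

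**Theorem 1.** *Let $(Y_n)$ be any $K$-valued process in which every $Y_n$ has law $\pi$. Under the lineup strategy with weights $w$, every $q_n$ has the law of $Q_w$. In particular, for every environment and every $\lambda\in[0,1)$,*

$$(\mathrm{Dec}\,u)(\pi)\le v_\lambda(\mathcal E)\le(\mathrm{Cav}\,u)(\pi).$$

The best weights depend only on $u$ and $\pi$. The sender uses his knowledge of the dynamics only to simulate decoys.

### 3.2. The Worst Case

Let $\Pi$ be the matrix all of whose rows equal $\pi$. As in [9], a *homothety* is a matrix $H=\beta I+(1-\beta)\Pi$ with $\beta\in[0,1)$. The case $\beta=0$ is that of independent draws. If the fundamental is a Markov chain whose transition matrix is a homothety, the sender attains $(\mathrm{Cav}\,u)(\pi)$ for every continuous $u$ [9, Theorem 6].

**Definition 3.** Let $H$ be a transition matrix on $K$ with $\pi H=\pi$. An environment *mimics $H$ over $m$ periods* if $(Y_1,\dots,Y_m)$ has the law

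$$H_m(y_1,\dots,y_m)=\pi(y_1)H(y_1,y_2)\cdots H(y_{m-1},y_m).$$

By stationarity, the same is then true of any $m$ consecutive periods.

**Theorem 2.** *Let $H$ be a homothety and let $m\ge2$.*

*(i) For every $\varepsilon>0$ there is an environment $\mathcal E$ that mimics $H$ over $m$ periods and satisfies $v_\infty(\mathcal E)\le(\mathrm{Dec}\,u)(\pi)+\varepsilon$. Consequently,*

$$\inf_{\mathcal E}v_\infty(\mathcal E)=(\mathrm{Dec}\,u)(\pi).$$

*(ii) If $u$ is continuous, every number in $\big((\mathrm{Dec}\,u)(\pi),(\mathrm{Cav}\,u)(\pi)\big]$ equals $v_\infty(\mathcal E)$ for some environment that mimics $H$ over $m$ periods.*

The proof of (i) also covers a sender who observes the entire future of the chain.

The idea is to record a long sample path of $H$ and replay it in a loop, from a starting point unknown to the receiver. There is only a finite amount of information to disclose. Hence, during most laps, her belief about the position simply rotates. At each moment, her belief about the fundamental is a weighted average of recorded values, as in (1). The sender can choose these weights after seeing the recording. We show that, for a typical recording, no choice does appreciably better over a lap than the best lineup. We then perturb the loop so that it becomes irreducible and aperiodic and has exactly the prescribed statistics.

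**Example 2** (Example 1, continued)**.** Take $w=(\frac12,\frac12,0,\dots)$. The inspector reports on the real firm and on one simulated firm, without saying which is which. The regulator imposes a sanction whenever at least one report shows a violation. This has probability $1-0.7^2=0.51$, whatever the dynamics are. By Theorem 2 and Theorem 4(ii) below, no higher rate can be guaranteed. This remains so if violations are known to be independent over every thousand consecutive periods.

### 3.3. Sustainable Beliefs

A distribution $\mu$ on $\Delta(K)$ is *sustainable* in $\mathcal E$ if, under some strategy, $\frac1N\sum_{n\le N}\mathrm{Law}(q_n)$ converges weakly to $\mu$. In the static model every distribution with mean $\pi$ is feasible. The next result says which of them are feasible under all dynamics.

**Theorem 3.** *A distribution on $\Delta(K)$ is sustainable in every environment if and only if it is a mixture of the laws of $Q_w$, $w\in W$.*

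## 4. Additional Results: The Size of the Loss and Markov Chain Games

### 4.1. The Size of the Loss

When $k=2$ we identify a belief with the probability that it assigns to the value $1$, so that $\pi\in(0,1)$.

**Theorem 4.**

*(i) If $k=2$ and $u$ is nonnegative and nondecreasing, then $(\mathrm{Dec}\,u)(\pi)\ge\frac12(\mathrm{Cav}\,u)(\pi)$.*

*(ii) Let $k=2$, $\pi<\frac12$ and $u(q)=\mathbf 1\{q\ge t\}$. Then*

$$(\mathrm{Dec}\,u)(\pi)=\begin{cases}1-(1-\pi)^2,&t=\frac12,\\ \pi,&\frac12<t\le1.\end{cases}$$

*Since $(\mathrm{Cav}\,u)(\pi)=\pi/t$, the constant in (i) is the best possible.*

*(iii) Let $k=3$. For every $\varepsilon\in(0,\frac12)$ there are $\pi$ and $r\in\mathbb R^3$ such that $u(q)=\mathbf 1\{q\cdot r\ge0\}$ satisfies $(\mathrm{Cav}\,u)(\pi)\ge\frac12$ and $(\mathrm{Dec}\,u)(\pi)\le2\varepsilon$.*

*(iv) For any $k$, if $u$ is a polynomial of degree at most two, then*

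$$(\mathrm{Dec}\,u)(\pi)=\max\Big\{u(\pi),\ \sum_y\pi(y)u(\delta_y)\Big\}.$$

In Example 1, any standard of proof above $1/2$ therefore lowers the guarantee to the payoff from full disclosure.

For general thresholds, (1) leads to the problem of maximizing a tail probability of a weighted Bernoulli sum. This is the subject of a conjecture of Csóka, studied by Fokkink, Meester and Pelekis [5]. We claim no novelty for the two tail bounds behind (ii), and prove them for completeness.

### 4.2. Markov Chain Games

Let $g:K\times\mathcal I\times\mathcal J\to\mathbb R$, where $\mathcal I$ and $\mathcal J$ are finite. In each period Player 1 observes $X_n$. The players then simultaneously choose $i_n\in\mathcal I$ and $j_n\in\mathcal J$, and Player 2 pays $g(Y_n,i_n,j_n)$. Player 2 observes only the actions. Renault [15] proved that the values of the $N$-period games with average payoff converge. Denote the limit by $V_\infty(\mathcal E)$.

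Let $u(q)$ be the value of the matrix game $\sum_yq(y)g(y,\cdot,\cdot)$. If the fundamental never changes, the limit value is $(\mathrm{Cav}\,u)(\pi)$, by the theorem of Aumann and Maschler [2].

**Theorem 5.** *For this function $u$, we have $\inf_{\mathcal E}V_\infty(\mathcal E)=(\mathrm{Dec}\,u)(\pi)$.*

## 5. The Best Case and the Worst Case: Homothety

Theorem 6 of [9] describes the dynamics that cause no loss for any payoff. We can now describe the payoffs that suffer no loss under any dynamics. Fix an affine function $\ell\ge u$ with $\ell(\pi)=(\mathrm{Cav}\,u)(\pi)$, and put

$$A=\{q:u(q)=\ell(q)\},\qquad C_w=\Big\{w_0\pi+\sum_{i\ge1}w_i\delta_{y_i}:\ y_1,y_2,\ldots\in K\Big\}.$$

**Theorem 6.** *The equality $v_\infty(\mathcal E)=(\mathrm{Cav}\,u)(\pi)$ holds in every environment if and only if $C_w\subseteq A$ for some $w\in W$.*

*Suppose that the static problem has a unique optimal distribution of posteriors. Then the equality holds in every environment if and only if this distribution is the law of $\beta\delta_{Z_1}+(1-\beta)\pi$ for some $\beta\in[0,1]$.*

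Thus a unique static optimum survives all dynamics exactly when it is a homothetic image of full disclosure. Such a signal tells the truth with probability $\beta$ and otherwise reports an independent draw from $\pi$.

Our last result explains why homotheties appear in Theorem 2. It concerns matrices of trace at least $1$, which is the trace of $\Pi$.

**Theorem 7.** *Let $H$ be an irreducible and aperiodic transition matrix on $K$, with stationary distribution $\pi$ and trace at least $1$. Then $H$ is a homothety if and only if, for every continuous $u$, the infimum of $v_\infty$ over the environments that mimic $H$ over two periods equals $(\mathrm{Dec}\,u)(\pi)$.*

Within this class, the matrices that are best for the sender are exactly those whose two-period statistics never improve his guarantee.

## 6. Proofs

We abbreviate $(\mathrm{Dec}\,u)(\pi)$ to $D(u)$.

### 6.1. The Lower Bound

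**Lemma 1.** *The set $W$ is compact in the product topology, and $w\mapsto\mathrm{Law}(Q_w)$ is weakly continuous. The maximum in (1) is attained. There are Lipschitz functions $u_j\ge u$ with $D(u_j)\to D(u)$.*

*Proof.* The set $W$ is closed in $[0,1]^{\mathbb N}$. We have $Q_w-\pi=\sum_{i\ge1}w_i(\delta_{Z_i}-\pi)$, a sum of independent centered terms. Hence

$$\mathbb E\|Q_w-Q_{w'}\|_2^2\le\sum_{i\ge1}(w_i-w'_i)^2.$$

Since $w_i,w'_i\le1/i$, dominated convergence gives the asserted continuity. In particular, the maximum in (1) is attained for continuous payoffs.

The functions $u_j(q)=\max_{q'}\{u(q')-j\|q-q'\|\}$ are Lipschitz and decrease pointwise to $u$. Let $w^j$ be optimal for $u_j$, and pass to a subsequence along which $w^j\to w$. For every fixed $l$,

$$\lim_jD(u_j)\le\lim_j\mathbb Eu_l(Q_{w^j})=\mathbb Eu_l(Q_w).$$

Letting $l\to\infty$ gives $\lim_jD(u_j)\le\mathbb Eu(Q_w)$. On the other hand, $\mathbb Eu(Q_{w'})\le D(u_j)$ for all $w'$ and $j$. So $w$ is optimal for $u$, and $D(u_j)\to D(u)$. ∎

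*Proof of Theorem 1.* Given any value of $J$, the processes $L^1,L^2,\dots$ are independent copies of $Y$. The lineup is therefore independent of $J$. Given $J=0$, it is also independent of $Y$. Thus, for every event $B$ determined by $s_1,\dots,s_n$,

$$\mathbb P(B\cap\{Y_n=y\})=w_0\,\pi(y)\,\mathbb P(B)+\sum_{i\ge1}w_i\,\mathbb P(B\cap\{L^i_n=y\}).$$

It follows that $q_n=w_0\pi+\sum_{i\ge1}w_i\delta_{L_n^i}$, which has the law of $Q_w$. ∎

### 6.2. The Upper Bound

Until the end of Proposition 1, fix a homothety $H=\beta I+(1-\beta)\Pi$, an integer $m\ge2$, and a payoff $u$ that is Lipschitz with constant $C>0$.

For a cyclic word $a:\mathbb Z_T\to K$ and $\xi\in\Delta(\mathbb Z_T)$, define

$$F_a(\xi)=\frac1T\sum_{n\in\mathbb Z_T}u\Big(\sum_{i\in\mathbb Z_T}\xi(i)\,\delta_{a(i+n)}\Big).$$

This is the average payoff over one lap when the belief $\xi$ rotates around the word. Let $\widehat H_a\in\Delta(K^m)$ be the empirical distribution of the $T$ cyclic windows $(a(i),\dots,a(i+m-1))$.

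**Lemma 2.** *For every $\varepsilon\in(0,1)$ there are $T$ and $a:\mathbb Z_T\to K$ such that*

$$F_a(\xi)\le D(u)+\varepsilon\quad\text{for all }\xi\in\Delta(\mathbb Z_T),\tag{2}$$

$$(1-\varepsilon)\widehat H_a\le H_m\quad\text{coordinatewise}.\tag{3}$$

*Proof.* Between each two consecutive elements of $\{0,\dots,T-1\}$, place a cut with probability $1-\beta$, independently. The cuts divide this set into intervals $I_1,I_2,\dots$. Set $a=Z_j$ on $I_j$, where the $Z_j$ are independent draws from $\pi$. Then $a(0),\dots,a(T-1)$ is a path of the stationary $H$-chain.

All coordinates of $H_m$ are positive, and only $m-1$ windows wrap around. By the ergodic theorem, (3) holds with probability tending to one as $T\to\infty$. We show that the same is true of (2).

*Step 1: a fixed belief.* Fix $\xi$ and condition on the cuts. For each $n$,

$$\sum_i\xi(i)\delta_{a(i+n)}=\sum_j\xi(I_j-n)\,\delta_{Z_j}.$$

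After the weights are sorted, the right-hand side has the law of some $Q_w$. The conditional expectation of $F_a(\xi)$ is therefore at most $D(u)$. Changing one variable $Z_j$ changes $F_a(\xi)$ by at most

$$c_j=\frac{2C}T\sum_n\xi(I_j-n)=\frac{2C|I_j|}T .$$

McDiarmid's inequality [11] states that a function of independent variables with difference bounds $c_j$ exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/\sum_jc_j^2)$. With $V=T^{-2}\sum_j|I_j|^2$, it gives

$$\mathbb P\big(F_a(\xi)>D(u)+\varepsilon/2\ \big|\ \text{cuts}\big)\le\exp\Big(-\frac{\varepsilon^2}{8C^2V}\Big).\tag{4}$$

Two positions $i,i'$ lie in the same interval with probability $\beta^{|i-i'|}$. Hence $\mathbb EV\le2/((1-\beta)T)$, and $\mathbb P(V>T^{-1/2})\to0$.

*Step 2: sparse beliefs.* Fix $d$ with $C\sqrt{k/d}\le\varepsilon/2$. Let $\mathcal N$ be the set of empirical distributions of $d$ points of $\mathbb Z_T$, so that $|\mathcal N|\le T^d$. By (4),

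$$\mathbb P\Big(\max_{\mathcal N}F_a>D(u)+\frac\varepsilon2\Big)\le\mathbb P(V>T^{-1/2})+T^d\exp\Big(-\frac{\varepsilon^2\sqrt T}{8C^2}\Big)\longrightarrow0 .$$

*Step 3: all beliefs.* Fix any word $a$ and any $\xi$. Let $\hat\xi\in\mathcal N$ be the empirical distribution of $d$ independent draws from $\xi$. For each $n$, the measure $\sum_i\hat\xi(i)\delta_{a(i+n)}$ is the empirical distribution of $d$ independent draws from $q=\sum_i\xi(i)\delta_{a(i+n)}$. Its expected distance from $q$ is at most $\sum_y\sqrt{q(y)/d}\le\sqrt{k/d}$. Therefore

$$F_a(\xi)\le\mathbb EF_a(\hat\xi)+C\sqrt{k/d}\le\max_{\mathcal N}F_a+\varepsilon/2 .$$

Together with Step 2, this shows that (2) holds with probability tending to one. ∎

We now embed the word in a Markov chain that has exactly the required statistics.

**Lemma 3.** *Let $a$ satisfy (3). There are a finite set $\Omega\supseteq\mathbb Z_T$, a distribution $\rho$ on $\Omega$, a map $f:\Omega\to K$, a permutation $R$ of $\Omega$ and a transition matrix $G$ on $\Omega$ with the following properties.*

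*(i) $\rho(\mathbb Z_T)=1-\varepsilon$. On $\mathbb Z_T$ we have $f=a$ and $R(i)=i+1$.*

*(ii) Identify $R$ with its transition matrix and put $M_\eta=(1-\eta)R+\eta G$. For every $\eta\in(0,1]$, the triple $\mathcal E_\eta=(\Omega,M_\eta,f)$ is an environment with stationary distribution $\rho$, and it mimics $H$ over $m$ periods.*

*(iii) In $\mathcal E_1$ the fundamental is the stationary $H$-chain.*

*Proof.* Consider the directed graph with vertex set $K^{m-1}$ and edge set $K^m$, in which a word leads from its first $m-1$ letters to its last $m-1$ letters. Both $H_m$ and $\widehat H_a$ are circulations on this graph: inflow equals outflow at every vertex. By (3), $H_m-(1-\varepsilon)\widehat H_a$ is a nonnegative circulation, and hence a finite sum of directed cycles with positive weights. Add to these cycles the closed walk formed by the $T$ windows of $a$, with weight $(1-\varepsilon)/T$. We obtain a family of weighted closed walks whose sum is $H_m$.

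Let $\Omega$ be the disjoint union of the sets of positions along these walks. The positions of the last walk form $\mathbb Z_T$. For $x\in\Omega$, let $b(x)\in K^m$ be the edge at position $x$, and let $f(x)$ be its first letter. Let $R(x)$ be the next position, and let $\rho(x)$ be the weight of the walk. Then (i) holds, $\rho R=\rho$, and $b_*\rho=H_m$.

Write $b^-(x)$ and $b^+(x)$ for the first and the last $m-1$ letters of $b(x)$, and define

$$G(x,x')=\frac{\rho(x')\,\mathbf 1\{b^-(x')=b^+(x)\}}{H_{m-1}(b^+(x))}.$$

Both $b^-$ and $b^+$ have law $H_{m-1}$ under $\rho$. So $G$ is stochastic and $\rho G=\rho$. Every word in $K^m$ is a value of $b$. Sliding a window along the concatenation of $b(x)$ and $b(x')$ therefore shows that $G^m(x,x')>0$. Since $M_\eta^m\ge\eta^mG^m$, the matrix $M_\eta$ is irreducible and aperiodic, and its stationary distribution is $\rho$.

Every transition of $R$ or of $G$ satisfies $b^-(x')=b^+(x)$. Hence $(Y_n,\dots,Y_{n+m-1})=b(X_n)$ almost surely, and this vector has law $H_m$. This proves (ii).

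Under $G$, given $X_1,\dots,X_n$, the word $b(X_{n+1})$ has the law $H_m$ conditioned on its first $m-1$ letters. Its new letter $Y_{n+m}$ thus has law $H(Y_{n+m-1},\cdot)$, which proves (iii). ∎

The next proposition allows any flow of information to the receiver. In particular, the information may concern future states.

**Proposition 1.** *For every $\gamma>0$ there are a family $(\mathcal E_\eta)$ as in Lemma 3, a number $\eta\in(0,1]$ and an integer $N_0$ with the following property. Let $(\mathcal F_n)_{n\ge0}$ be any filtration on a probability space that carries the stationary chain of $\mathcal E_\eta$. Put $q_n=\mathbb P(Y_n\in\cdot\mid\mathcal F_n)$ and $q_n^-=\mathbb P(Y_n\in\cdot\mid\mathcal F_{n-1})$. Then, for all $N\ge N_0$,*

$$\frac1N\sum_{n=1}^N\mathbb Eu(q_n)\le D(u)+\gamma\qquad\text{and}\qquad\frac1N\sum_{n=1}^N\mathbb E\|q_n-q_n^-\|\le\gamma .$$

*Proof.* Choose $\varepsilon\in(0,1)$ with $(1+2C)\varepsilon\le\gamma/2$, and apply Lemmas 2 and 3. This fixes $T$ and $\Omega$. Let $h_\eta$ be the largest entropy of a row of $M_\eta$. The rows tend to point masses, so $h_\eta\to0$ as $\eta\to0$. Let $p_n$ and $p_n^-$ be the conditional laws of $X_n$ given $\mathcal F_n$ and $\mathcal F_{n-1}$.

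*Step 1: the receiver learns slowly.* Let $\zeta_n$ be the conditional law of $(X_1,\dots,X_N)$ given $\mathcal F_n$. Since $(\zeta_n)$ is a martingale, its relative entropies and entropies satisfy

$$\mathbb E\,\mathrm{KL}(\zeta_n\,\|\,\zeta_{n-1})=\mathbb E\,\mathrm{Ent}(\zeta_{n-1})-\mathbb E\,\mathrm{Ent}(\zeta_n).$$

The sum of these terms over $n\le N$ is at most the entropy of $(X_1,\dots,X_N)$, which is at most $\log|\Omega|+Nh_\eta$. The beliefs $p_n$ and $p_n^-$ are the $n$th marginals of $\zeta_n$ and $\zeta_{n-1}$. By the inequalities of Pinsker and Cauchy–Schwarz,

$$\frac1N\sum_{n=1}^N\mathbb E\|p_n-p_n^-\|\le\theta:=\sqrt{2h_\eta+\frac{2\log|\Omega|}N}.\tag{5}$$

*Step 2: her belief nearly rotates.* For $n\ge2$ put $e_n=\mathbb E\|p_n-p_{n-1}R\|$. We have

$$p_n^--p_{n-1}R=\mathbb E\big[\delta_{X_n}-\delta_{R(X_{n-1})}\,\big|\,\mathcal F_{n-1}\big],$$

and $X_n\ne R(X_{n-1})$ with probability at most $\eta$. By (5),

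$$\frac1N\sum_{n=2}^Ne_n\le\theta+2\eta.\tag{6}$$

*Step 3: the payoff over a lap.* Obtain $\xi_n\in\Delta(\mathbb Z_T)$ from $p_n$ by moving all mass outside $\mathbb Z_T$ to the position $0$. Since $\mathbb Ep_n=\rho$, we have $\mathbb E\|p_n-\xi_n\|=2\varepsilon$. The permutation $R$ preserves distances. So, for $0\le j<T$,

$$\mathbb E\|p_{n+j}-\xi_nR^j\|\le2\varepsilon+e_{n+1}+\dots+e_{n+T-1}.$$

Moreover, $\frac1T\sum_{j<T}u\big(f_*(\xi_nR^j)\big)=F_a(\xi_n)$. Inequality (2) holds for all $\xi$, and hence also for the random belief $\xi_n$. As $f_*$ does not increase distances,

$$\sum_{j=0}^{T-1}\mathbb Eu(q_{n+j})\le T\big(D(u)+(1+2C)\varepsilon\big)+CT\,(e_{n+1}+\dots+e_{n+T-1}).$$

Divide $\{1,\dots,N\}$ into consecutive blocks of length $T$ and a remainder of fewer than $T$ periods. Summing over the blocks and using (6), we get

$$\frac1N\sum_{n=1}^N\mathbb Eu(q_n)\le D(u)+\frac\gamma2+CT(\theta+2\eta)+\frac{2T\|u\|_\infty}N .$$

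Choose $\eta$ small, and then $N_0$ large, so that for $N\ge N_0$ the last two terms sum to at most $\gamma/2$ and $\theta\le\gamma$. These choices do not depend on the filtration. The first assertion follows, and the second follows from (5). ∎

*Proof of Theorem 2(i).* By Lemma 1, choose a Lipschitz function $u'\ge u$ with $D(u')\le D(u)+\varepsilon/2$. Apply Proposition 1 to $u'$ with $\gamma=\varepsilon/2$. Under any strategy in $\mathcal E_\eta$, the averages $\bar u_N=\frac1N\sum_{n\le N}\mathbb Eu(q_n)$ are at most $D(u)+\varepsilon$ for $N\ge N_0$. The discounted payoff equals

$$(1-\lambda)^2\sum_{N\ge1}N\lambda^{N-1}\bar u_N.\tag{7}$$

The coefficients in (7) sum to one, and those with $N<N_0$ vanish as $\lambda\to1$. Since $N_0$ does not depend on the strategy, $v_\infty(\mathcal E_\eta)\le D(u)+\varepsilon$. Theorem 1 now gives the formula for the infimum. ∎

### 6.3. The Range of Values and of Beliefs

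**Lemma 4.** *Fix $\Omega$, $f$ and a continuous $u$. The asymptotic value is continuous in $M$ on the set of irreducible and aperiodic matrices.*

*Proof.* Put $U(p)=u(f_*p)$ and $\mathcal T_\lambda\phi=\mathrm{Cav}\big(U+\lambda\,\phi(\,\cdot\,M)\big)$. This is a monotone contraction on the continuous functions on $\Delta(\Omega)$. Let $\phi_\lambda$ be its fixed point. By Eq. (15) of [9], $v_\lambda(p)=(1-\lambda)\phi_\lambda(p)$ is the discounted value from the prior $p$ when $|\Omega|$ signals are available.

Richer signals give no more. Indeed, $\phi_\lambda$ is concave and dominates $U+\lambda\phi_\lambda(\,\cdot\,M)$. The beliefs $p_n$ about $X_n$ satisfy $\mathbb E[p_{n+1}\mid s_1,\dots,s_n]=p_nM$. Repeated use of Jensen's inequality therefore bounds the payoff of any strategy by $v_\lambda(p)$.

On a simplex, Cav preserves continuity and is nonexpansive in the supremum norm. Iterating $\mathcal T_\lambda$ thus shows that $v_\lambda(p)$ is jointly continuous in $(p,M)$.

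Let $\lambda<\lambda'<1$ and $c=(\lambda'-\lambda)\max\phi_\lambda/(1-\lambda')$. Then

$$\mathcal T_{\lambda'}(\phi_\lambda+c)\le\phi_\lambda+(\lambda'-\lambda)\max\phi_\lambda+\lambda'c=\phi_\lambda+c .$$

Hence $\phi_{\lambda'}\le\phi_\lambda+c$, which gives $v_{\lambda'}\le\max v_\lambda$. The same argument with minima gives $v_{\lambda'}\ge\min v_\lambda$. Therefore

$$\min_pv_\lambda(p)\le v_\infty\le\max_pv_\lambda(p).\tag{8}$$

By Theorem 1 of [9], $v_\lambda(p)\to v_\infty$ for every $p$. Since $v_\lambda$ is concave, the minimum in (8) is attained at a vertex, and so it tends to $v_\infty$. If $\bar p$ is the uniform distribution, concavity also gives

$$\max v_\lambda\le|\Omega|\,v_\lambda(\bar p)-(|\Omega|-1)\min v_\lambda,$$

so the maximum tends to $v_\infty$ as well. Thus $v_\infty$ is both a supremum and an infimum of continuous functions of $M$. ∎

*Proof of Theorem 2(ii).* Let $D(u)<c\le(\mathrm{Cav}\,u)(\pi)$. The proof of (i) gives a family $(\mathcal E_\eta)$ and a number $\eta_0>0$ with $v_\infty(\mathcal E_{\eta_0})<c$. In $\mathcal E_1$ the fundamental is an $H$-chain, and the sender may ignore the rest of the state. Theorem 6 of [9] therefore gives $v_\infty(\mathcal E_1)=(\mathrm{Cav}\,u)(\pi)$. By Lemma 4, $v_\infty(\mathcal E_\eta)=c$ for some $\eta\in[\eta_0,1]$. ∎

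*Proof of Theorem 3.* To sustain a mixture, the sender draws $w$, announces it, and follows the lineup strategy with weights $w$.

By Lemma 1, the mixtures form a weakly compact convex set. If $\mu$ lies outside this set, the separation theorem gives a continuous $u$ with $\int u\,d\mu>D(u)$. By (7), $v_\infty(\mathcal E)\ge\int u\,d\mu$ whenever $\mu$ is sustainable in $\mathcal E$. Theorem 2(i) gives an environment in which this inequality fails. ∎

### 6.4. The Size of the Loss and Markov Chain Games

**Lemma 5.** *Let $B_i$ be independent Bernoulli variables with parameter $x\in(0,\frac12]$. Let $w_i\ge0$ be summable and not all zero, and put $S=\sum_iw_i(2B_i-1)$. Then $\mathbb P(S>0)\le x$ and $\mathbb P(S\ge0)\le1-(1-x)^2$.*

*Proof.* Let $\varphi(z)$ be the probability that $S>0$ when the parameter is $z$. An increasing event $E$ that depends on finitely many coordinates satisfies $\mathbb P_{z^c}(E)\le\mathbb P_z(E)^c$ for $z\in(0,1)$ and $c\ge1$ [6, Theorem 2.38]. The event $\{S>0\}$ is the nested union of the events

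$$\Big\{\sum_{i\le n}w_i(2B_i-1)>\sum_{i>n}w_i\Big\},$$

each of which is of this kind. So $\varphi(z^c)\le\varphi(z)^c$.

Symmetry gives $\varphi(\frac12)\le\frac12$. It also gives $\varphi(\frac12)\ge\frac14$, since $S>0$ whenever one fixed nonzero term is positive and the sum of the others is nonnegative. Writing $x=(\frac12)^c$ yields $\varphi(x)\le x$. Writing $\frac12=(1-x)^c$ yields $\varphi(1-x)\ge(1-x)^2$. Finally, $\mathbb P(S<0)=\varphi(1-x)$. ∎

*Proof of Theorem 4.* (i) If silence is statically optimal, there is nothing to prove. Otherwise there are $s<\pi<t$ such that, with $\alpha=(\pi-s)/(t-s)$,

$$(\mathrm{Cav}\,u)(\pi)=u(s)+\alpha\big(u(t)-u(s)\big).$$

If $\alpha\le\pi$, this is at most $u(\pi)+\pi u(1)$. Silence and full disclosure show that each of these two terms is at most $D(u)$.

If $\alpha>\pi$, put $n=\lfloor\alpha/\pi\rfloor$ and take $w_1=\dots=w_n=(1-s/\pi)/n$, so that $w_0=s/\pi$. Then $Q_w\ge s$ always. If $Z_i=1$ for some $i\le n$, then $Q_w\ge s+(\pi-s)/(n\pi)\ge t$. By concavity of $x\mapsto1-(1-x)^n$, and since $\pi/\alpha>1/(n+1)$, this event has probability

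$$1-(1-\pi)^n\ge\alpha\Big(1-\big(1-\tfrac\pi\alpha\big)^n\Big)\ge\alpha\Big(1-\big(\tfrac n{n+1}\big)^n\Big)\ge\frac\alpha2 .$$

Hence $D(u)\ge u(s)+\frac\alpha2\big(u(t)-u(s)\big)\ge\frac12(\mathrm{Cav}\,u)(\pi)$.

(ii) Silence gives zero. For any other $w$, put $B_i=\mathbf 1\{Z_i=1\}$. Then $2Q_w-1=w_0(2\pi-1)+S\le S$, and Lemma 5 gives both upper bounds. They are attained by $(\frac12,\frac12,0,\dots)$ and $(1,0,\dots)$, respectively.

(iii) Take $\pi=(\varepsilon,\frac12-\varepsilon,\frac12)$ and $r=(1,-2\varepsilon,-2)$. Revealing only whether the fundamental equals $3$ gives the payoff $\frac12$, because $\varepsilon-2\varepsilon(\frac12-\varepsilon)\ge0$.

Given $w$, let $m_y=\sum_{i\ge1}w_i\mathbf 1\{Z_i=y\}$. Then

$$Q_w\cdot r=w_0\,\pi\cdot r+m_1-2\varepsilon m_2-2m_3,\qquad \pi\cdot r<0 .$$

So $Q_w\cdot r\ge0$ requires $m_1>0$ and $m_1\ge2m_3$, and hence $m_1>m_3$. Condition on the set of indices with $Z_i\ne2$. On this set the events $\{Z_i=1\}$ are independent, and each has probability $x=\varepsilon/(\varepsilon+\frac12)\le\frac12$. Lemma 5 gives $\mathbb P(m_1>m_3)\le x\le2\varepsilon$.

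(iv) Expand $u$ around $\pi$. The vectors $\delta_{Z_i}-\pi$ are independent and centered, so

$$\mathbb Eu(Q_w)=u(\pi)+\Big(\sum_{i\ge1}w_i^2\Big)\Big(\sum_y\pi(y)u(\delta_y)-u(\pi)\Big).$$

The sum of squares ranges over $[0,1]$. ∎

*Proof of Theorem 5.* Extend $g$ linearly to beliefs and put $C=\|g\|_\infty$. Both $g$ and $u$ are $C$-Lipschitz in the belief.

For the lower bound, Player 1 privately generates the signals of an optimal lineup. In period $n$ he plays a measurably chosen optimal mixed action of the matrix game at the corresponding belief $q_n$. Given $s_1,\dots,s_n$ and the past actions, the variables $Y_n,i_n,j_n$ are independent, and $Y_n$ has law $q_n$. His expected stage payoff is therefore at least $\mathbb Eu(q_n)=D(u)$.

For the upper bound, take the environment of Proposition 1 and fix a strategy of Player 1. Let $\mathcal F_n$ be generated by the actions of the first $n$ periods. In period $n$, let Player 2 play an optimal mixed action of the matrix game at $q_n^-$. Then

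$$\begin{aligned}\mathbb Eg(Y_n,i_n,j_n)&=\mathbb Eg(q_n,i_n,j_n)\\&\le\mathbb Eu(q_n^-)+C\,\mathbb E\|q_n-q_n^-\|\\&\le\mathbb Eu(q_n)+2C\,\mathbb E\|q_n-q_n^-\|.\end{aligned}$$

Proposition 1 bounds the $N$-period value by $D(u)+(1+2C)\gamma$ for all $N\ge N_0$. Since $\gamma$ is arbitrary, the result follows. ∎

### 6.5. Homothety

*Proof of Theorem 6.* By Theorems 1 and 2, the equality holds in every environment if and only if $\mathbb Eu(Q_w)=\ell(\pi)$ for some $w$. Since $u\le\ell$ and $\mathbb E\ell(Q_w)=\ell(\pi)$, this means that $Q_w\in A$ almost surely. The set $A$ is closed, by upper semicontinuity. The support of $Q_w$ is $C_w$, because $Q_w$ is a continuous function of $(Z_i)$, whose law has full support in the compact space $K^{\mathbb N}$. This proves the first assertion.

By Carathéodory's theorem, a unique static optimum has at most $k$ support points. If the equality holds in every environment, this optimum is the law of some $Q_w$. If $w_2>0$, varying $y_1$ and $y_2$ gives at least $k(k+1)/2>k$ points of $C_w$. So $w=(\beta,0,\dots)$. The converse follows from Theorem 1. ∎

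*Proof of Theorem 7.* If $H$ is a homothety, apply Theorems 1 and 2. Suppose that it is not.

There is then no $\alpha$ such that $H(y,z)=\alpha\pi(z)$ for all $y\ne z$. Otherwise we would have $H=(1-\alpha)I+\alpha\Pi$, with $\alpha>0$ by irreducibility and $\alpha\le1$ by the trace condition. We can therefore choose numbers $\Gamma_{yz}$, $y\ne z$, with

$$\sum_{y\ne z}\Gamma_{yz}\pi(y)\pi(z)=0,\qquad\sum_{y\ne z}\Gamma_{yz}\pi(y)H(y,z)=1.\tag{9}$$

Put $\chi(q)=1-\sum_yq(y)^2$ and $\kappa=3\sum_{y\ne z}|\Gamma_{yz}|$, and define

$$u(q)=\sum_{y\ne z}\Gamma_{yz}\,q(y)^2q(z)-\kappa\,\frac{\chi(q)^2}{\chi(\pi)^2}.$$

*Step 1: $D(u)\le0$.* To sample from $Q_w$, draw an index $i$ with probability $w_i$. Take $Z_i$ if $i\ge1$, and a fresh draw from $\pi$ if $i=0$. Call two samples *tied* if they use the same nonzero index.

For three conditionally independent samples, let $\tau_0$ be the probability of no tie, and let $\tau_1$ be the probability that only the first two are tied. For $y\ne z$,

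$$\mathbb E\big[Q_w(y)^2Q_w(z)\big]=\tau_0\,\pi(y)^2\pi(z)+\tau_1\,\pi(y)\pi(z).$$

If there is no tie, at least two of the indices differ from $1$. So $\tau_0\le3(1-w_1)^2$. By (9), the cubic part of $u(Q_w)$ has expectation at most $\kappa(1-w_1)^2$. Considering two samples in the same way gives

$$\mathbb E\chi(Q_w)=\Big(1-\sum_{i\ge1}w_i^2\Big)\chi(\pi)\ge(1-w_1)\chi(\pi).$$

Jensen's inequality now yields $\mathbb Eu(Q_w)\le0$.

*Step 2: a secret delay does better.* Let $\mathcal E$ mimic $H$ over two periods. After observing $X_1$, the sender draws $X_0$ from the time-reversed chain, so that $(X_n)_{n\ge0}$ is a stationary $M$-chain. He also tosses one private coin. With probability $1-\varepsilon$ he announces $s_n=X_n$ in all periods. With probability $\varepsilon$ he announces $s_n=X_{n-1}$ in all periods.

In both cases the signals form a stationary $M$-chain, so they reveal nothing about the coin. Hence

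$$q_n=(1-\varepsilon)\delta_{f(s_n)}+\varepsilon\,f_*M(s_n,\cdot).$$

Uniformly in $y\in K$ and $q\in\Delta(K)$,

$$u\big((1-\varepsilon)\delta_y+\varepsilon q\big)=\varepsilon\sum_{z\ne y}\Gamma_{yz}q(z)+O(\varepsilon^2).$$

The signal $s_n$ has law $\rho$, and $(Y_1,Y_2)$ has law $H_2$. So (9) gives $\mathbb Eu(q_n)=\varepsilon+O(\varepsilon^2)$, with a constant that depends only on $u$. For a small fixed $\varepsilon$, every such environment therefore satisfies $v_\infty(\mathcal E)\ge\varepsilon/2\ge D(u)+\varepsilon/2$. ∎
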